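# Proposal Capacity: Limits of Adaptive Shared Proposals for High-Dimensional Conditional Score Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble score filter turns noise into posterior samples using conditional means computed from weighted proposals. In the adaptive filter AECSF, all reverse particles share $M$ proposals, which are moved and reweighted during the run. Since updates can be arbitrarily frequent, it is not clear that $M$ limits the output at all. We study this question for posteriors on $N$ vertices of $\{-1,1\}^d$. We use the continuous-time reverse SDE with unclipped scores, endpoint noise level $\sigma\le1/2$, and proposals in a ball of radius $R\ge\sqrt d$. Put $\Gamma=R^2/\sigma^2$.

If $N\gg M\Gamma\log^2\Gamma$ and $\log N\ll d$, then for random vertices no adaptation rule improves, to leading order, on the Wasserstein error of a point mass at the origin. This holds for any number of particles and updates, even if the rule knows the posterior and observes every particle. For large radius and small noise, the threshold is sharp up to logarithms. If $M\ge2$, $R\ge4d$, $\sigma\le R^{-7}$ and $\log(M\Gamma)\ll d$, an explicit schedule with enough particles approximates every such posterior with $N\ll M\Gamma/\log^4\Gamma$. If instead $R=O(\sqrt d)$, $\log M\ll d$ and $\sigma\le1/16$, the worst-case threshold is $\Theta(M)$. The main tool is an entropy inequality for diffusing particles under a common feedback control with nonnegative divergence.

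## 1 Introduction

A Bayesian filter represents its uncertainty by an ensemble. When the observations are compatible with many distinct states, the analysis ensemble should cover those states in the right proportions. In high dimensions, the cost of an update depends on how many candidate states must be stored and evaluated to achieve this.

Training-free score filters generate the ensemble by reverse diffusion, with a score computed from a finite set of states (Bao et al., 2024; Binder et al., 2026). If the score is that of one fixed weighted set, exact reverse diffusion returns a noisy copy of that set. The output then has at most as many clusters as the set has members.

The Adaptive Ensemble Conditional Score Filter (AECSF) of Zhang et al. (2026) lets the set change. Its $J$ reverse particles share $M$ proposals and guide their resampling, and Langevin steps move the proposals between score evaluations. Zhang et al. show that a fixed proposal measure gives the exact score only if it equals the tempered target. They also bound the endpoint error through accumulated score errors, and prove convergence to a numerical reference as $M\to\infty$ on a fixed grid.

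These results leave open how small $M$ could be under a better adaptation rule. A lower bound on the score error would not settle this, because errors made at different times can cancel. Counting parameters would not settle it either, because a rule may update its proposals as often as it likes. A rule that watches the particles can also exploit their random fluctuations.

We bound the analysis ensemble directly, over all rules. Let $R$ bound the norms of the proposals, let $\sigma$ be the endpoint noise level, and put $\Gamma=R^2/\sigma^2$. For posteriors on $N$ vertices of the cube and the continuous-time reverse SDE, we obtain three results.

- **A limit on every rule.** For $R\ge\sqrt d$, $\sigma\le1/2$ and $\log N\ll d$, no rule approximates $N$ random modes once $N\gg M\Gamma\log^2\Gamma$ (Theorem 1). Neither $J$ nor the number of updates enters the bound.
- **A matching schedule.** For $M\ge2$, $R\ge4d$, $\sigma\le R^{-7}$ and $\log(M\Gamma)\ll d$, a deterministic schedule with enough particles approximates any $N\ll M\Gamma/\log^4\Gamma$ modes (Theorem 2).
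- **A smaller limit for nearby proposals.** For $R=O(\sqrt d)$, $\log M\ll d$ and $\sigma\le1/16$, adaptation gains at most a constant factor over fixed proposals in the worst case (Theorem 3).

## 2 Related Work

Sample-size barriers are well understood for importance sampling and particle filters (Snyder et al., 2008; Chatterjee and Diaconis, 2018). For diffusion samplers, Zhu et al. (2026) give an example in which the bias of standard resampling grows with the number of steps. Liberty et al. (2026) bound the size of a coreset for one fixed softmax average. These results concern a specified algorithm or a static approximation. Our lower bounds allow any locations in a ball, any weights, and any dependence on time.

Control theory asks which distributions a narrow, time-dependent network can reach. Álvarez-López et al. (2024) and Geshkovski et al. (2024) construct such controls and estimate their number of switches. Our vector fields are bounded gradients of convex functions, and the particles are subject to noise. These features give an obstruction that survives unlimited switching. Our construction uses classical chattering (Warga, 1972) and the expansion of parities in threshold functions (Bruck, 1990). A similar square-root cost governs the total weight of memorizing networks (Bubeck et al., 2020).

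Information thermodynamics relates feedback to entropy production (Sagawa and Ueda, 2013), including for Brownian particles under one shared control (Cao et al., 2009). Our proof starts from the usual entropy balance for diffusions (Föllmer, 1985). It also uses the chain-rule argument known as pinning or correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012). We combine them to bound the information that the final positions carry about the target. We know of no earlier bound of this kind that allows arbitrarily fast feedback.

## 3 The Sampling Problem and the Shared Drift

Fix one assimilation cycle with posterior $\pi$. The noised state is $X_\tau=a_\tau Z+\sigma_\tau G$, where $Z\sim\pi$, $G$ is standard Gaussian, $a_0=1$ and $\sigma_0=\sigma$. AECSF uses the score $(a_\tau D-x)/\sigma_\tau^2$. Here $D$ is the average of proposals $z_m$ with weights proportional to $w_m\exp(-\|x-a_\tau z_m\|^2/2\sigma_\tau^2)$. The factor $w_m$ combines the shared weight and the remaining likelihood, and is common to all particles.

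We work in the variables $t=a_\tau^2/\sigma_\tau^2$ and $Y_t=a_\tau X_\tau/\sigma_\tau^2$ of stochastic localization (Montanari, 2023). The reverse SDE becomes $\mathrm dY=D\,\mathrm dt+\mathrm dB$. It ends at $T=\sigma^{-2}$ with output $Y_T/T$. The estimated mean takes the form

$$
D(y)=\frac{\sum_m z_m\,e^{z_m\cdot y+\beta_m}}{\sum_m e^{z_m\cdot y+\beta_m}},\tag{1}
$$

where $\beta_m=\log w_m-t\|z_m\|^2/2$. We call $z_m\cdot y+\beta_m$ the logit of proposal $m$.

Let $\mathcal D$ be the set of fields (1) with at most $M$ proposals, all of norm at most $R$, and arbitrary real $\beta_m$. The Jacobian $\nabla D$ is a covariance matrix of the proposals. Hence

$$
\|D\|\le R,\qquad \|\nabla D\|_{\rm op}\le R^2,\qquad 0\le\operatorname{div}D\le R^2.\tag{2}
$$

**Adaptive runs.** Let $B^1,\dots,B^J$ be independent Brownian motions for a filtration $(\mathcal F_t)$. A *run* consists of a progressively measurable process $D_t\in\mathcal D$ and particles

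$$
Y_t^j=\int_0^t\big[D_s(Y_s^j)+u_s^j\big]\,\mathrm ds+B_t^j .\tag{3}
$$

The drift errors $u^j$ are bounded and progressively measurable. The analysis ensemble and the error energy are

$$
\mu^J=\frac1J\sum_j\delta_{Y_T^j/T},\qquad
\mathcal E=\frac1J\sum_j\mathbb E\int_0^T\|u_t^j\|^2\,\mathrm dt .
$$

The run is *exact* if $u=0$.

The field $D_t$ may depend on the posterior, the past of all particles, and additional randomness. This includes tempering, guided resampling and Langevin moves confined to the ball. A Gaussian start at a positive signal-to-noise ratio corresponds to an initial interval with $D_t=0$. We omit the score clipping and initial standardization used in the AECSF implementation.

An Euler–Maruyama scheme in $t$ with steps at most $\Delta t\le R^{-2}$ is also a run. By (2), it has $\mathcal E\le2dR^4T\Delta t$.

**Measuring accuracy.** We use $\mathbb EW_2^2(\mu^J,\pi)$. The law of a single member would not detect the effect of sharing. Drawing one proposal from $\pi$ and keeping it gives every member the correct noised law, although the whole ensemble sits at one mode.

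For $\pi$ on $\{-1,1\}^d$, the point mass at the origin has squared error $d$. Our hard instances are

$$
\pi_\Theta=\frac1N\sum_{i=1}^N\delta_{\theta_i},\qquad
\theta_1,\dots,\theta_N\ \text{independent and uniform on }\{-1,1\}^d,\tag{4}
$$

where $\Theta=(\theta_1,\dots,\theta_N)$ is $\mathcal F_0$-measurable. Smoothing the modes at scale $s$ changes $W_2$ by at most $s\sqrt d$, so discreteness is not the source of difficulty.

Throughout, $\Gamma=R^2T$, and $c,C$ denote positive universal constants.

## 4 The Capacity of Adaptive Shared Proposals

### 4.1 Bounding the error of every adaptation rule

**Theorem 1 (limit on adaptation).** *Let $R\ge\sqrt d$ and $\sigma\le1/2$. For all $M,N,J$, every run satisfies*

$$
\frac1d\,\mathbb EW_2^2(\mu^J,\pi_\Theta)\ \ge\
1-C\left(\frac{M\Gamma\log^2\Gamma}{N}\right)^{1/3}-C\,\frac{\log N+\mathcal E}{d}.
$$

The proof compares the entropy of $r$ particles with their entropy given $\Theta$. For a well-chosen $r$, the current field is nearly independent of one particle given the other $r-1$. The drift then contributes almost the same amount, its mean divergence, to both entropies. Since the divergence is nonnegative, the total entropy increase controls the accumulated discrepancy. The particles therefore reveal little about $\Theta$. An accurate ensemble, however, must reveal the modes. Appendices A and B give the argument.

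### 4.2 Attaining the bound with moving proposals

**Theorem 2 (matching schedule).** *Let $0<\epsilon\le1$, $M\ge2$, $R\ge4d$, $\sigma\le R^{-7}$ and $\log(M\Gamma)\le c\epsilon d$. Let $\pi$ be any distribution on at most $N$ vertices of $\{-1,1\}^d$, where*

$$
N\le c\,\epsilon^2\,\frac{M\Gamma}{\log^4\Gamma}.
$$

*There is a deterministic, piecewise constant schedule $D_t\in\mathcal D$ whose exact run satisfies $\mathbb EW_2^2(\mu^J,\pi)\le\epsilon d$ for every $J\ge256N/\epsilon^2$.*

The schedule first turns each particle's noise into a random label, held in a small fraction of the coordinates. Rapidly changing proposals then write the mode assigned to that label, one coordinate at a time. The signal they can write is weaker than the noise accumulated earlier in the run. We therefore cut a coordinate into narrow, separated bands before writing on it. The signal shifts the bands and competes only with fresh noise. Further moves read this shift and amplify it. Appendix C specifies every step.

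### 4.3 Keeping the proposals near the posterior

The modes have norm $\sqrt d$, whereas Theorem 2 uses proposals of norm at least of order $d$. The next bound shows why distant proposals are needed.

**Theorem 3 (limit at small radius).** *For all $M,N,J,R,\sigma$, every exact run satisfies*

$$
\frac1d\,\mathbb EW_2^2(\mu^J,\pi_\Theta)\ \ge\
1-2\sigma-\frac{4R\sqrt{\log M}}{d}-\sqrt{\frac{8MR^2}{Nd}} .
$$

*The same holds for the Euler–Maruyama scheme in $t$ on any grid.*

### 4.4 Counting the modes that can be represented

Define the *capacity* $N^*$ as the supremum of the $N$ with the following property. For some $J$, every distribution on at most $N$ vertices has an exact run with $\mathbb EW_2^2(\mu^J,\pi)\le d/2$.

**Corollary 4 (capacity).** *Let $R\ge\sqrt d$ and $\sigma\le1/2$.*

1. *If $\log(M\Gamma)\le cd$, then $N^*\le CM\Gamma\log^2\Gamma$.*
2. *If in addition $M\ge2$, $R\ge4d$ and $\sigma\le R^{-7}$, then $N^*\ge cM\Gamma/\log^4\Gamma$.*
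3. *If $\sigma\le1/16$ and $R\sqrt{\log M}\le d/32$, then $M\le N^*\le128MR^2/d$.*

*Proof.* For part 1, take $N$ to be a large constant multiple of $M\Gamma\log^2\Gamma$. The bound in Theorem 1 then exceeds $1/2$ when $c$ is small. Part 2 is Theorem 2 with $\epsilon=1/2$.

In part 3, the bound in Theorem 3 exceeds $1/2$ for $N>128MR^2/d$. For $N\le M$, use the atoms of $\pi$ as fixed proposals with $w_m=\pi(z_m)$. This is the exact reverse diffusion, so the outputs are independent draws from $\pi*\mathcal N(0,\sigma^2\mathbf I_d)$. The error is then at most $2\sigma^2d+4d\sqrt{N/J}$, which is below $d/2$ for large $J$. ∎

## 5 Discussion and conclusion

Representing $N$ random modes takes at least order $N$ reverse particles when $\log N\ll d$ (Proposition A.1). The results describe how far the number of proposals can fall below this. Under the conditions of Theorem 2, the best possible saving is the factor $R^2/\sigma^2$, up to logarithms. A schedule that ignores the particles attains it. In this regime, guidance by the particles improves the worst-case capacity by at most a logarithmic power.

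The AECSF implementation clips each proposal coordinate. For a fixed clipping level of at least one, this gives $R=\Theta(\sqrt d)$. Part 3 of Corollary 4 then gives capacity $\Theta(M)$ when $\log M\ll d$ and $\sigma\le1/16$. In our model, no better resampling rule, move kernel or step count changes that order.

These are worst-case statements, and structured posteriors may need far fewer proposals. The schedule in Theorem 2 requires the list of modes and very frequent updates. It establishes sharpness and is not a practical filter. We have not determined the capacity at intermediate radii, or at large radii with $\sigma>R^{-7}$. Theorem 1 covers discretization only through $\mathcal E$, and it does not cover the probability-flow ODE.

### Reproducibility statement

The appendices contain complete proofs. No claim relies on numerical computation.

## Appendix A: Random modes and ensemble error

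### A.1 Notation and standard facts

We write $I$ for mutual information and $Y^{1:r}$ for the first $r$ particles. We always relabel the particles by an independent uniform permutation. This leaves $\mu^J$ unchanged and makes the particles exchangeable jointly with $\Theta$ and the shared field.

We use four standard facts.

- **(F1)** If $Y_t=\int_0^tb_s\,\mathrm ds+B_t$ with $b$ bounded and progressive, then $\mathrm{KL}(\mathcal L(Y_t)\,\|\,\mathcal N(0,t\mathbf I))\le\frac12\mathbb E\int_0^t\|b_s\|^2\,\mathrm ds$ (Girsanov).
- **(F2)** $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le\mathrm{KL}(P\|Q)$.
- **(F3)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ (Donsker–Varadhan).
- **(F4)** Mutual information is lower semicontinuous under weak convergence of the joint law.

### A.2 Grouping random modes

**Proposition A.1 (few points cannot follow many modes).** *Put $q_k=4\log k+2kd/N$. Every random probability measure $\mu$ with at most $k$ atoms satisfies $\mathbb EW_2^2(\mu,\pi_\Theta)\ge d-q_k$. Moreover,*

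$$
\mathbb E\sup_{\|z_1\|,\dots,\|z_k\|\le R}\ \frac1N\sum_i\max_m\theta_i\cdot z_m\le R\sqrt{q_k}.\tag{5}
$$

*Proof.* For a partition $\mathcal P$ of $\{1,\dots,N\}$ into at most $k$ classes, let $\bar\theta_A$ be the mean of class $A$. Set

$$
Q(\mathcal P)=\sum_{A\in\mathcal P}\frac{|A|}N\|\bar\theta_A\|^2 .
$$

Then $NQ(\mathcal P)$ is a sum of at most $kd$ independent squares $\xi^2$, each $\xi$ being a normalized sum of independent signs. For an independent standard Gaussian $G$,

$$
\mathbb Ee^{\xi^2/4}=\mathbb Ee^{\xi G/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .
$$

There are at most $k^N$ partitions. Jensen's inequality gives $\frac N4\mathbb E\max Q\le\log(k^N2^{kd/2})$, so $\mathbb E\max Q\le q_k$.

Grouping the modes by their nearest atom of $\mu$ gives $W_2^2\ge d-\max Q$. For (5), group them by the maximizing index $m$. The sum is then at most $R\sum_A\frac{|A|}N\|\bar\theta_A\|\le R\sqrt{\max Q}$. Taking expectations proves both claims. ∎

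**Proof of Theorem 3.** Write $X^j=Y_T^j/T$. For any coupling $(\gamma_{ij})$ of the modes and the particles,

$$
\sum_{i,j}\gamma_{ij}\|\theta_i-X^j\|^2\ge d-2\sum_{i,j}\gamma_{ij}\,\theta_i\cdot X^j .
$$

In an exact run, and in an Euler scheme, each drift lies in the convex hull of the current proposals $z_m(t)$. Therefore

$$
\theta_i\cdot X^j\le\frac1T\int_0^T\max_m\theta_i\cdot z_m(t)\,\mathrm dt+\frac{\sqrt d\,\|B_T^j\|}T .
$$

Sum against $\gamma$, and apply (5) and $\mathbb E\|B_T^j\|\le\sqrt{dT}$. This gives $\mathbb EW_2^2\ge d-2R\sqrt{q_M}-2\sigma d$. The inequality $\sqrt{a+b}\le\sqrt a+\sqrt b$ finishes the proof. ∎

### A.3 Relating accuracy to information

The next statement is a rate–distortion converse adapted to dependent particles.

**Proposition A.2 (accurate ensembles reveal the modes).** *For every $r\le J$,*

$$
1-\frac1d\,\mathbb EW_2^2(\mu^J,\pi_\Theta)\le\frac{2I(\Theta;Y_T^{1:r})}{rd}+\frac{2\log N}d+\frac rN .
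$$

*Proof.* Before relabeling, choose an optimal coupling $\gamma$ measurably. Give each particle $j$ an index $i_j$, drawn conditionally independently with probabilities $J\gamma_{ij}$. After relabeling, $\mathbb E\|X^j-\theta_{i_j}\|^2=\mathbb EW_2^2$. For $j\ne j'$,

$$
\Pr(i_j=i_{j'})\le\frac{J^2}{J(J-1)}\sum_i\frac1{N^2}\le\frac2N .
$$

Let $\mathcal J$ contain those $j\le r$ whose index has not occurred earlier. Then $\mathbb E|\mathcal J|\ge r-r^2/N$. Define

$$
f=\sum_{j\in\mathcal J}\Big(\theta_{i_j}\cdot X^j-\tfrac12\|X^j\|^2\Big)
=\frac12\sum_{j\in\mathcal J}\big(d-\|X^j-\theta_{i_j}\|^2\big).
$$

Thus $\mathbb Ef\ge\frac r2(d-dr/N-\mathbb EW_2^2)$.

If $\Theta$ is replaced by an independent copy, then $\mathbb Ee^f\le1$. This follows from $\cosh x\le e^{x^2/2}$, because the indices used in $f$ are distinct. By (F3),

$$
\mathbb Ef\le I(\Theta;X^{1:r},i_{1:r})\le I(\Theta;Y_T^{1:r})+r\log N .
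$$

Combining the two bounds proves the claim. ∎

## Appendix B: Information carried by a shared drift

### B.1 An entropy inequality for finitely many fields

**Proposition B.1 (information under arbitrary feedback).** *Let $\mathcal V$ be a finite set of $C^1$ vector fields satisfying (2), and let $\Gamma\ge2$. Suppose (3) holds with a progressive process $v_t\in\mathcal V$ in place of $D_t$. Let $\Theta$ be finite-valued and $\mathcal F_0$-measurable. For $1\le n\le J$, put*

$$
K=\frac{\Gamma\log|\mathcal V|}n,\qquad V=d\log\Gamma+\mathcal E+K .
$$

*Then some $r\in\{1,\dots,n\}$ satisfies*

$$
\frac1r\,I(\Theta;Y_T^{1:r})\le2+2\mathcal E+C\sqrt{KV}.
$$

*Proof.* To obtain smooth densities, set $Z_t^j=Y_t^j+\sqrt\eta\,G^j$. The $G^j$ are standard Gaussians independent of everything else, and $0<\eta\le T$.

**Choosing the number of particles.** Define

$$
\iota_r(t)=I(v_t;Z_t^r\mid Z_t^{1:r-1}),\qquad
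\iota_r'(t)=I(v_t;Z_t^r\mid Z_t^{1:r-1},\Theta).
$$

By the chain rule, each of these sums over $r\le n$ to at most $\log|\mathcal V|$. We can therefore fix $r\le n$ for which $\kappa=R^2(\iota_r+\iota_r')$ satisfies

$$
\int_0^T\kappa\,\mathrm dt\le2K.\tag{6}
$$

**Differentiating the entropies.** Let $p_t$ be the density of $Z_t^{1:r}$, and let $p_t^\Theta$ be its density given $\Theta$. Let $h_t$ and $h_t'$ be the entropy and the conditional entropy, each divided by $r$. Thus $h_t-h_t'=I(\Theta;Z_t^{1:r})/r$.

With $\nabla_r$ denoting the gradient in the last particle, put

$$
S=\nabla_r\log p_t(Z_t^{1:r}),\qquad S'=\nabla_r\log p_t^\Theta(Z_t^{1:r}),
$$

and write $F=\mathbb E\|S\|^2$ and $F'=\mathbb E\|S'\|^2$. Since $S=\mathbb E[S'\mid Z_t^{1:r}]$, we have $F'-F=\mathbb E\|S'-S\|^2$.

Write the drift of particle $r$ as $v+w$, where $v=v_t(Z_t^r)$. Set

$$
A=\mathbb E\operatorname{div}v_t(Z_t^r)\ge0,\qquad U=\mathbb E\|w\|^2 .
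$$

By (2), $\|w-u_t^r\|\le R^2\sqrt\eta\,\|G^r\|$. Hence $\int_0^TU\,\mathrm dt\le\mathcal E+1$ for small $\eta$.

Let $\varphi_\eta$ be the Gaussian kernel and $\mathbf b_t$ the joint drift of the $r$ particles. Itô's formula gives

$$
\partial_tp_t(z)=\tfrac12\Delta p_t(z)-\operatorname{div}\mathbb E\big[\mathbf b_t\,\varphi_\eta(z-Y_t^{1:r})\big],
$$

and the same equation holds given $\Theta$. For fixed $\eta$, the log densities grow at most quadratically and their gradients at most linearly. The drift is bounded and all moments of $Y$ are finite. We may thus differentiate the entropies and integrate by parts. Exchangeability gives, for almost every $t$,

$$
\dot h=\tfrac12F-\mathbb E[(v+w)\cdot S],\qquad
\dot h'=\tfrac12F'-\mathbb E[(v+w)\cdot S'].\tag{7}
$$

**Integrating by parts under feedback.** Let $P$ be the law of $(v_t,Z_t^{1:r})$. Let $Q$ be obtained by redrawing $v_t$ from its conditional law given $Z_t^{1:r-1}$. Then $\mathrm{KL}(P\|Q)=\iota_r$, and $Z_t^{1:r}$ has the same law under both measures.

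Under $Q$, the field is conditionally independent of $Z_t^r$, and $S$ is the conditional score of $Z_t^r$. Integration by parts gives

$$
\mathbb E_Q[v\cdot S]=-A_Q,\qquad A_Q=\mathbb E_Q\operatorname{div}v_t(Z_t^r).
$$

By Cauchy–Schwarz and (F2),

$$
|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\iota_r}\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).
$$

For $f=v\cdot S$, the right side is at most $2\sqrt{\kappa F}$.

Since $0\le\operatorname{div}v_t\le R^2$, the triangle inequality in $L^2$ and (F2) give $|\sqrt{A_Q}-\sqrt A|\le\sqrt\kappa$. Hence $|A_Q-A|\le2\sqrt{\kappa A}+\kappa$.

The same argument applies to $S'$ when $\Theta$ is added to the conditioning. Using $F\le F'$ and $2\sqrt{\kappa x}\le\lambda x+\kappa/\lambda$, we obtain for every $\lambda\in(0,1]$

$$
\max\big\{|\mathbb E[v\cdot S]+A|,\ |\mathbb E[v\cdot S']+A|\big\}\le\lambda(A+F')+\frac{3\kappa}\lambda .\tag{8}
$$

**Bounding the total entropy increase.** Put $t_1=R^{-2}<T$. Apply (F1) given $\Theta$. The mean relative entropy of $Y_{t_1}^{1:r}$ from $\mathcal N(0,t_1\mathbf I)$ is at most $r(1+\mathcal E)$. Adding independent noise cannot increase information or decrease entropy, so

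$$
h_{t_1}-h_{t_1}'\le1+\mathcal E,\qquad
h_{t_1}'\ge\tfrac d2\log(2\pi t_1)-1-\mathcal E.\tag{9}
$$

Equation (3) also gives

$$
\mathbb E\|Y_t^1\|^2\le3T(\Gamma+\mathcal E+d)\qquad(t\le T).\tag{10}
$$

Thus $R^2\,\mathbb E\|Z_T^1\|^2/d\le8\Gamma^2(1+\mathcal E/d)$. A Gaussian maximizes entropy at a given second moment. Together with (9), this yields

$$
h_T'-h_{t_1}'\le C(d\log\Gamma+\mathcal E).
$$

In the second identity of (7), use (8) with $\lambda=1/8$ and the bound $|\mathbb E[w\cdot S']|\le F'/8+2U$. This gives

$$
\dot h'\ge\tfrac14(A+F')-24\kappa-2U .
$$

Integrating and using (6),

$$
\int_{t_1}^T(A+F')\,\mathrm dt\le CV.\tag{11}
$$

**Bounding the information.** Subtract the two identities in (7). The terms $A$ in (8) cancel, so

$$
\begin{aligned}
\dot h-\dot h'&=-\tfrac12\mathbb E\|S'-S\|^2+\mathbb E[w\cdot(S'-S)]+\mathbb E[v\cdot S']-\mathbb E[v\cdot S]\\
&\le\tfrac12U+2\lambda(A+F')+6\kappa/\lambda .
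\end{aligned}
$$

By (6), (9) and (11),

$$
h_T-h_T'\le2+2\mathcal E+C\lambda V+12K/\lambda .
$$

Take $\lambda=\sqrt{K/V}\le1$, or let $\lambda\to0$ if $K=0$. This proves the bound for $Z_T^{1:r}$. Some value of $r$ recurs along a sequence $\eta\to0$, and (F4) gives the bound for $Y_T^{1:r}$. ∎

### B.2 Rounding the proposals

**Proposition B.2 (finite approximation).** *Let $\Gamma\ge2$ and $\log M\le d$. There is a set $\mathcal V\subset\mathcal D$ with $\log|\mathcal V|\le CMd\log\Gamma$, and a measurable rounding $D\mapsto v\in\mathcal V$, such that*

$$
\|D(y)-v(y)\|\le CR/\Gamma\qquad\text{whenever }\|y\|\le\Gamma^2/R .
$$

*Proof.* On this ball, $|z_m\cdot y|\le\Gamma^2$. Normalize so that $\max_m\beta_m=0$. Raise every $\beta_m$ to at least $-\beta_*$, where $\beta_*=2\Gamma^2+\log(M\Gamma)$. The denominator of (1) is at least $e^{-\Gamma^2}$ and increases by at most $e^{-\Gamma^2}/\Gamma$. The field therefore changes by at most $2R/\Gamma$.

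Next round each $\beta_m$ to a multiple of $1/\Gamma$. Round each $z_m$ to an $R\Gamma^{-3}$-net of the proposal ball with at most $(3\Gamma^3)^d$ points. Each logit changes by at most $2/\Gamma$, so the field changes by at most $CR/\Gamma$. There are at most $(3\Gamma^3)^d(\Gamma\beta_*+2)$ choices for each proposal and its weight, which gives the bound on $|\mathcal V|$. ∎

### B.3 Completing the lower bound

**Proof of Theorem 1.** Note that $\Gamma\ge4d$, and set $\delta=(M\Gamma\log^2\Gamma/N)^{1/3}$. We may assume $\delta\le1$, $\log N\le d$ and $\mathcal E\le d$, since otherwise the claim is trivial. Then $\log M\le d$, $\log N\ge1$ and $\delta N\ge1$. Put $n=\lceil\delta N\rceil$, so that $n\le\min\{N,2\delta N\}$.

If $J<n$, Proposition A.1 with $k=n$ gives the result.

Suppose $J\ge n$. Round $D_t$ to $v_t$ by Proposition B.2, and add the difference to the drift errors. By (10),

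$$
\Pr(\|Y_t^1\|>\Gamma^2/R)\le9/\Gamma^2 .
$$

Outside the ball, the rounding error is at most $2R$. The new error energy is therefore at most $2\mathcal E+C$.

In Proposition B.1, we now have

$$
K\le\frac{CMd\,\Gamma\log\Gamma}{\delta N}=\frac{Cd\,\delta^2}{\log\Gamma},\qquad V\le Cd\log\Gamma .
$$

Hence some $r\le2\delta N$ satisfies $I(\Theta;Y_T^{1:r})/r\le C(1+\mathcal E+d\delta)$. Proposition A.2 completes the proof. ∎

## Appendix C: Constructing the proposal schedule

We assume the hypotheses of Theorem 2 with $c$ sufficiently small. They imply $T\ge R^{14}$. They also make $\epsilon d$, and hence $d$, larger than any fixed constant. We follow one particle and use subscripts for its coordinates.

### C.1 Reducing to averages of winning proposals

Use Gaussian tails at integer times and the reflection principle on unit intervals. For $\Lambda=C_1\log T$, with $C_1$ universal, the event

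$$
|B_{t,i}-B_{s,i}|\le\sqrt{\Lambda\max\{t-s,1\}}\qquad(0\le s\le t\le T,\ i\le d)\tag{12}
$$

has probability at least $1-1/T$. We have $\Lambda\le d$. Set

$$
L=\sqrt{\Lambda T},\qquad T_0=\frac T{4d},\qquad
\ell=\sqrt{\Lambda T_0}=\frac L{2\sqrt d},\qquad\alpha=\frac TR .
$$

A *mixed schedule* divides $[0,T]$ into finitely many intervals. On each, the drift is a fixed finite convex combination of fields in $\mathcal D$. Their proposals are constant and their $\beta_m$ are affine in time.

A proposal *wins* at $y$ if its logit exceeds every other logit of its field by at least $R$. A path $\bar Y$ is *ideal* if two conditions hold:

- every field in use at time $t$ has a winner at $\bar Y_t$;
- $\bar Y_t-B_t$ is the time integral of the weighted average of these winners.

**Proposition C.1 (realizing ideal paths).** *Let $Y$ be the solution under a mixed schedule. Whenever an ideal path exists, $\sup_t\|Y_t-\bar Y_t\|\le1/R$. Moreover, $Y_T$ is an $L^2$ limit of endpoints of deterministic, piecewise constant schedules in $\mathcal D$.*

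*Proof.* While $\|Y_t-\bar Y_t\|\le1/R$, each winner leads by at least $R-2$ at $Y_t$. The drifts then differ by at most $2RMe^{2-R}$. The integral of this bound over $[0,T]$ is less than $1/R$, because $2M\Gamma e^{2-R}<1$. Continuity gives the first claim.

For the second, divide the intervals into short cells and freeze the $\beta_m$ on each cell. Use the fields in turn, for fractions of the cell equal to their mixture weights. Along the continuous path $Y$, the running integral of the difference between the two drifts tends uniformly to zero as the cells shrink. By (2) and Gronwall's inequality, the solutions converge. They differ from $Y$ by at most $2RT$, so the convergence also holds in $L^2$. ∎

### C.2 Stretching and writing coordinates

We describe two operations on ideal paths, on the event (12). All displacements below are in addition to the Brownian increments.

**Stretching.** Choose a coordinate $i$, a gap $g>0$ and thresholds $b_1<\dots<b_n$, with $n\le R$. For a duration $ng/R$, use the uniform mixture of $n$ fields. Field $p$ has proposals $\pm Re_i$ and logits $\pm R(y_i-b_p(t))$, where

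$$
b_p(t)=b_p+(2p-n-1)Rt/n
$$

and $t$ is the elapsed time.

*If $y_i$ starts at distance at least $R$ from all thresholds, stretching adds $g\sum_p\operatorname{sign}(y_i-b_p)$ to it and moves no other coordinate.*

To see this, suppose $q$ thresholds lie below $y_i$. The velocity $(2q-n)R/n$ carries the coordinate away from every moving threshold at speed at least $R/n\ge1$. Each distance stays at least

$$
R+t-\sqrt{\Lambda(1+t)}\ge R-1-\Lambda/4\ge1 .
$$

The same proposals therefore win throughout, and their average is this velocity.

**Writing.** Choose a target coordinate $i$ and a set $\mathcal S$ of source coordinates with $i\notin\mathcal S$. A *table* is a list of at most $M$ pairs $(H_m,s_m)$. Here $s_m\in\{-1,1\}$, and $H_m$ is affine on $\mathbb R^{\mathcal S}$ with linear coefficients bounded by $d$ in absolute value. The table *returns* $s_m$ at $\phi$ if $H_m(\phi)$ exceeds all its other values by at least 2.

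For example, if $|H(\phi)|\ge1$, the table $\{(H,1),(-H,-1)\}$ returns $\operatorname{sign}H(\phi)$.

A table defines a field in $\mathcal D$ with proposals and logits

$$
z_m=R^{-4}\nabla H_m+\tfrac R2s_me_i,\qquad
R^{-4}\alpha H_m(y_{\mathcal S}/\alpha)+\tfrac R2s_my_i .
$$

Suppose the table returns $s_m$ at $\phi$, and

$$
\|y_{\mathcal S}-\alpha\phi\|_\infty\le T/R^3,\qquad |y_i|\le R\sqrt T.\tag{13}
$$

Each affine value at $y_{\mathcal S}/\alpha$ differs from its value at $\phi$ by at most $d^2/R^2\le1/16$. Logit $m$ then leads by at least

$$
\tfrac{15}8TR^{-5}-R^2\sqrt T\ge\tfrac78TR^{-5}\ge R ,
$$

so proposal $m$ wins. This proves the following.

*Suppose a finite mixture of tables has mean return $\gamma f$ at $\phi$, where $\gamma>0$. While (13) holds, running it for time $2g/(R\gamma)$ adds $gf$ to $y_i$. Each source coordinate moves at speed at most $dR^{-4}\le R^{-3}/4$, and no other coordinate moves.*

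**Storing.** Suppose a coordinate has absolute value at most $200L$, and a stretch then adds $\alpha\phi$ to it. We say that it *stores* $\phi$. Until it is stretched again, it will be used only as a source. Its distance from $\alpha\phi$ therefore stays below

$$
201L+T/(4R^3)\le T/R^3 .
$$

Every target below has absolute value at most $200L\le R\sqrt T$ while it is written. Thus (13) always holds.

### C.3 Looking up a function of the label

Define three integers:

- $k_1=\lfloor\log_2M\rfloor-1$;
- $k$ is the largest integer with $2^k(k+1)^2\le R^2T_0/(400\Lambda)$;
- $k_2$ is the largest integer with $2^{k_2}(k+1)\le\epsilon d/40$.

The hypotheses give $1\le k\le C\log T$ and $k_1,k_2\ge0$. A *label* is

$$
\omega=(a,l,x)\in\{-1,1\}^{k_1}\times\{-1,1\}^{k_2}\times\{-1,1\}^k .
$$

The number of labels satisfies

$$
N'\ge\frac M4\cdot\frac{\epsilon d}{80(k+1)}\cdot\frac{R^2T_0}{800\Lambda(k+2)^2}
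\ge\frac{c'\epsilon M\Gamma}{\log^4\Gamma},
$$

where $c'$ does not depend on $c$. Hence $N/N'\le\epsilon/32$. By rounding the masses of $\pi$, choose a map $\zeta$ from labels to atoms of $\pi$ that sends the uniform law within total variation $N/N'$ of $\pi$.

The *features* of $\omega$ are the indicators $\mathbf 1[l=l']$ and $\mathbf 1[l=l',\,x_s=-1]$, for all $l'$ and $s\le k$. We encode them as signs. A conjunction of $q$ signed literals equals $\operatorname{sign}(\text{their sum}-q+1)$. Each feature is therefore returned by one table on the label bits.

**Proposition C.2 (lookup).** *Let $\gamma=2^{-k/2}/(k+1)$. For every sign-valued function $f$ of the label, some finite mixture of tables on the label bits and features has mean return $\gamma f(\omega)$ at every $\omega$.*

*Proof.* Fix $(a,l)$. For $E\subset\{1,\dots,k\}$, let $n_E(x)$ count the $s\in E$ with $x_s=-1$. Expand $f(a,l,\cdot)$ in the parities $(-1)^{n_E}$. By Parseval's identity, the coefficients have absolute sum at most $2^{k/2}$. For integers $0\le n\le k$,

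$$
(-1)^n=\frac{1+(-1)^k}2+\sum_{q=1}^k(-1)^q\operatorname{sign}(2n-2q+1).
$$

It follows that $\gamma f(a,l,x)=\mathbb E\operatorname{sign}G_{a,l}(x)$ for a random function $G_{a,l}$ of the form $\pm1$ or $\pm(2n_E-2q+1)$. Any unused probability is divided equally between the two constants. The values of $G_{a,l}$ are odd integers of absolute value at most $2k-1$.

Draw these functions independently for all $(a,l)$. For each $a'$, the function

$$
G_{a'}=\sum_{l'}\mathbf 1[l=l']\,G_{a',l'}(x)
$$

is affine in the features, with linear coefficients bounded by $k$. Form the table

$$
\big(2k\,a'\cdot a+sG_{a'},\ s\big),\qquad a'\in\{-1,1\}^{k_1},\quad s\in\{-1,1\}.
$$

It has $2^{k_1+1}\le M$ entries and coefficients bounded by $2k\le d$. The entry with $a'=a$ and $s=\operatorname{sign}G_{a,l}(x)$ has value at least $2kk_1+1$. Every other entry has value at most $2kk_1-1$. The table therefore returns $\operatorname{sign}G_{a,l}(x)$, and averaging proves the claim. ∎

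By the choice of $k$, writing $10\ell f(\omega)$ with this mixture takes time $20\ell/(R\gamma)\le T_0$.

### C.4 Assembling the schedule

Reserve the first $d_0$ coordinates for the label bits, the features and one spare coordinate, numbered $d_0$. Then

$$
d_0=k_1+k_2+k+2^{k_2}(k+1)+1\le\epsilon d/10 .
$$

**Step 1: creating the label.** Use zero drift until time $T/4$. Stretch each label coordinate in turn, with threshold $0$ and gap $\alpha$. The signs at the starts of these stretches define a uniform label $\omega$, which is now stored.

On each feature coordinate, write $3L$ times the feature. Since the noise is at most $L$, the coordinate has the correct sign and absolute value between $2L$ and $4L$. The same stretch then stores the feature.

**Step 2: writing the mode.** We perform rounds $i=d_0,\dots,d-1$. At the start of round $i$, later coordinates have received no drift, and

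$$
y_i=B_{t,i}+3L\zeta_i(\omega)\quad(i>d_0),\qquad y_{d_0}=B_{t,d_0}.\tag{14}
$$

Each round has four parts.

**(a) Form bands.** Stretch coordinate $i$ with thresholds $\ell(\mathbb Z+\frac12)\cap[-5L,5L]$ and gap $39\ell/2$. There are at most $20\sqrt d+1\le R$ thresholds. If $q$ is the integer nearest to the initial value of $y_i/\ell$, the stretch adds $39\ell q$. It takes time at most $20\ell\le T_0$.

**(b) Shift the bands.** Write $10\ell\,\zeta_{i+1}(\omega)$ on coordinate $i$ by Proposition C.2. The noise during (a) and (b) is at most $\sqrt2\,\ell$. Hence

$$
|y_i-10\ell\phi|\le2\ell,\qquad\phi=4q+\zeta_{i+1}(\omega).
$$

Here $\phi$ is odd and $|\phi|\le40\sqrt d$. Throughout (a) and (b), $|y_i|\le200L$.

**(c) Store the shift.** Put $Q=\lceil20\sqrt d\rceil$, so that $2Q+1\le R$. Stretch coordinate $i$ with gap $\alpha$ and thresholds $20\ell p$, for integers $|p|\le Q$. Its distance from every threshold is at least $8\ell\ge R$. Since

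$$
\sum_{|p|\le Q}\operatorname{sign}(\phi-2p)=\phi,
$$

the coordinate now stores $\phi$.

**(d) Read the shift.** Pairing $p$ with $-p$ gives

$$
\sum_{|p|\le Q}(-1)^p\operatorname{sign}(\phi-2p)=(-1)^{(\phi-1)/2}=\zeta_{i+1}(\omega).
$$

The uniform mixture of the corresponding $2Q+1$ tables has mean return $\zeta_{i+1}(\omega)/(2Q+1)$. Use it, with source $i$, to write $3L\zeta_{i+1}(\omega)$ on coordinate $i+1$. This takes time at most $6L$ and establishes (14) for $i+1$.

For $i>d_0$, equation (14) shows that $q$ is nonzero and has sign $\zeta_i(\omega)$. The same is then true of $\phi$. Each round thus preserves the sign already written on its own coordinate.

**Step 3: amplifying the signs.** Stretch each coordinate $i>d_0$ with threshold $0$ and gap $T$. Each starts with sign $\zeta_i(\omega)$ and at distance at least $R$ from zero. Then use zero drift until time $T$.

**Checking the duration.** The initial wait takes $T/4$. The lookups take at most $dT_0=T/4$, and Step 3 takes at most $dT/R\le T/4$. All other operations together take at most

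$$
Cd\big(L+\sqrt d\,T/R^2\big)\le T/4 .
$$

Every duration is deterministic, so these steps define a mixed schedule on $[0,T]$.

### C.5 Bounding the sampling error

**Proof of Theorem 2.** On the event (12), the construction can fail only if a label stretch, or a stretch in part (a), starts within $R$ of a threshold. At each such start, the coordinate equals $B_{t,i}$ plus one of $0,\pm3L$, at a deterministic time $t\ge T/4$. There are at most $d$ such starts, each with at most $R$ thresholds. Bounding the Gaussian density gives a total failure probability of at most

$$
\frac1T+\frac{CdR^2}{\sqrt T}\le CR^{-4}.
$$

Outside this event, an ideal path exists. Every stored value has $\alpha|\phi|/T\le10/\sqrt d$. Thus

$$
\frac{\bar Y_{T,i}}T=
\begin{cases}
\zeta_i(\omega)+O(d^{-1/2}),& i>d_0,\\
O(d^{-1/2}),& i\le d_0 .
\end{cases}
$$

On the failure event, we use

$$
\|Y_T/T-\zeta(\omega)\|^2\le3\big(R^2+d+\|B_T\|^2/T^2\big),
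$$

which contributes at most a constant to the mean. Both parts of Proposition C.1 now give a deterministic, piecewise constant schedule in $\mathcal D$ with

$$
\mathbb E\|Y_T/T-\zeta(\omega)\|^2\le2d_0+C\le\epsilon d/4 .
$$

Run $J$ particles under this schedule. Their labels $\omega^j$ are independent and uniform. The empirical law of the $\zeta(\omega^j)$ has mean total variation distance at most $N/N'+\frac12\sqrt{N/J}$ from $\pi$. The cube has squared diameter $4d$, so

$$
\mathbb EW_2^2(\mu^J,\pi)\le\frac{\epsilon d}2+8d\left(\frac N{N'}+\frac12\sqrt{\frac NJ}\right)\le\epsilon d .\qquad∎
$$
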